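# The True Proportion of Equilibria of Sparse Linear Influence Games in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many pure-strategy Nash equilibria a *linear influence game (LIG)* can have, given only the number of its nonzero weights. Honorio and Ortiz (2015) justify learning LIGs by convex loss minimization through a bound $\kappa^n$ on the *true proportion of equilibria*, which they prove for random games with independently drawn players. A learned game need not be random in this sense, but it is usually sparse. We show that sparsity suffices for strict equilibria, and we determine the best $\kappa$ asymptotically. If $n$ players have average in-degree at most $t-1$, then the proportion of strict equilibria is at most
$$\Big((1+o(1))\sqrt{2/(\pi t)}\Big)^{n/t}$$
as $t\to\infty$, uniformly in $n$, the weights and the thresholds. Disjoint anti-coordination cliques match this bound, including the constant $\sqrt{2/\pi}$. Earlier results give $2^{-n/t}$. For weights in $\{-1,0,+1\}$ and zero thresholds, we prove an exact product bound. The main tool is a sharp, dimension-free inequality for predicting a linear threshold function from partially erased inputs. We also give extensions to polymatrix games and general graphical games.

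## 1 Introduction

A game-theoretic model predicts behavior by naming its equilibria, and the fewer it names, the more it predicts. In *graphical games* (Kearns et al., 2001), the number of *pure-strategy Nash equilibria (PSNE)* ranges from zero to exponential in the number of players. It is hard to compute even for *linear influence games (LIGs)*, in which each player compares a weighted sum of the others' binary actions with a threshold (Irfan and Ortiz, 2014).

Honorio and Ortiz (2015) made this number part of a learning problem. Their likelihood rewards a game for the fraction $\widehat\pi(\mathcal G)$ of *observed* joint actions that are equilibria. It penalizes the game for the fraction $\pi(\mathcal G)$ of *all* joint actions that are equilibria. Their efficient algorithms drop the second quantity, on the grounds that it is exponentially small. They prove this for random games in which the players' parameters are independent and, for instance, symmetrically distributed.

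The output of a learning algorithm need not satisfy that hypothesis, since all players are fitted to the same data. What the $\ell_1$-regularized algorithms do tend to deliver is a sparse weight matrix. This raises the following question.

> *How large can the true proportion of equilibria be in an LIG with a given number of nonzero weights?*

Write $t-1$ for the average in-degree. One candidate splits the players into groups of size $t$, in which everybody opposes the majority of the rest of the group. A proportion of about $\sqrt{2/(\pi t)}$ of the joint actions of each group is then stable. We prove that, in the absence of ties, *no choice of graph, weights and thresholds improves on this by more than a factor $1+O(1/\log t)$ per $t$ players.*

### 1.1 A Worst-Case Bound: Desiderata

To be usable for a learned game, a bound should

- hold for all weights and thresholds at once, so that the game may depend on the data;
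- allow asymmetric weights of arbitrary signs and magnitudes;
- allow any graph, including graphs with a few very influential players; and
- depend only on quantities that can be read from the weight matrix.

### 1.2 Technical Contributions

Section 4 reduces counting equilibria to predicting one player's action from a random subset of that player's parents. Section 5 solves this prediction problem when payoffs have a margin. This yields a bound in terms of $\ell_2$-norms (Theorem 7) and an exact bound for unit weights (Theorem 8).

Section 6 removes the margin. We replace the weighted sum by its *rank* among all $2^d$ possible sums. The rank has a margin on average whenever the input is not too concentrated, and it has a low-variance unbiased estimator from partial inputs. This gives Theorem 12.

Section 7 shows that the equilibria of a smallest counterexample are never too concentrated, and deduces the main result (Theorem 14). Section 8 treats wider classes of games.

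## 2 Related Work

Table 1 lists the earlier bounds that we know of. For sparse LIGs with many players, the best of them has exponent of order $n/t$. The correct exponent turns out to be asymptotic to $n\log t/(2t)$.

| Reference | Class | Worst case | Bound |
|---|---|---|---|
| Honorio and Ortiz (2015) | random LIGs | N | $\kappa^n$ in expectation |
| Ghoshal and Honorio (2017) | LIGs | Y | $1/2$ |
| Spink (2016) | LIGs | Y | $\binom{n}{\lfloor n/2\rfloor}2^{-n}$ |
| Aracena et al. (2014) | AND/OR best responses | Y | $(3/8)^{n/3}$ |
| Riis (2007), Aracena (2008) | 2-action graphical games | Y | $2^{-n/t}$ |
| ***Theorem 14*** | ***LIGs*** | ***Y*** | $\big((1+o(1))\sqrt{2/(\pi t)}\big)^{n/t}$ |

**Table 1.** Upper bounds on the proportion of equilibria, for $n$ players and average in-degree $t-1$. The worst-case bounds concern strict equilibria.

### 2.1 On Fixed Points of Boolean Networks

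Strict equilibria are fixed points of a best-response map. A Boolean network has at most $2^\tau$ fixed points, where $\tau$ is the size of a minimum feedback vertex set (Riis, 2007; Aracena, 2008). In a random ordering, the players who come after all their parents form an acyclic set of expected size at least $n/t$. This gives the entry $2^{-n/t}$, which is tight for best responses given by parities.

Gadouleau et al. (2015) obtain coding bounds from the length of the shortest positive cycle. These bounds say little when two players can influence each other. Aracena et al. (2014) solve the extremal problem when every best response is a conjunction or a disjunction of literals.

### 2.2 On Local Maxima of Quadratic Functions

Spink (2016) proved Holzman's conjecture that a quadratic function on the $n$-cube has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maxima. His Theorem 3 does not use symmetry, so it covers all LIGs. It is the closest earlier result, and it settles our question when $t=n$. It does not give exponential decay for sparse games. One can apply it to a block of players after fixing everybody else, but such conditional counts do not multiply when the blocks influence one another cyclically.

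### 2.3 On the Tools

Revealing variables in random order is the method of Radhakrishnan (1997). Obtaining a spread distribution from a smallest counterexample is familiar from work on sunflowers (e.g., Alweiss et al., 2021). The identity in Eq. (3) is the classical link between sign changes and subsample sums (cf. Hartigan, 1969). The argument for Eq. (5) is that of the "$2/\pi$ theorem" of Khot et al. (2007).

## 3 Background: Linear Influence Games and Strict Equilibria

In a 2-action graphical game, player $i\in\{1,\dots,n\}$ chooses $x_i\in\{-1,+1\}$. Its payoff depends on $x_i$ and on the actions of a set $\mathcal N_i\not\ni i$ of *parents*. The *in-degree* of $i$ is $d_i=|\mathcal N_i|$.

An LIG $\mathcal G=(\mathbf W,\mathbf b)$ has a real weight matrix with zero diagonal, parents $\mathcal N_i=\{j: w_{ij}\ne0\}$, and payoffs
$$u_i(\mathbf x)=x_i f_i(\mathbf x),\qquad f_i(\mathbf x)=\sum_j w_{ij}x_j-b_i .$$
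The number of nonzero weights is $\|\mathbf W\|_0=\sum_i d_i$. Fixing the actions of some players leaves an LIG on the others, with the same weights and shifted thresholds.

Logarithms are natural and $H$ denotes Shannon entropy. The symbol $\pi$ without an argument is the usual constant.

**Definition 1.** A PSNE is *strict* if each player's action is its unique best response. In an LIG, this means that $u_i(\mathbf x)>0$ for all $i$. We write $\mathcal{SE}(\mathcal G)$ for the set of strict PSNE and $\pi_s(\mathcal G)=|\mathcal{SE}(\mathcal G)|/2^n$. An LIG is *tie-free* if no $f_i$ vanishes on $\{-1,+1\}^n$.

**Remark 2.** In a tie-free game, $\pi(\mathcal G)=\pi_s(\mathcal G)$. Every LIG can be made tie-free, without losing a strict PSNE, by an arbitrarily small change of $\mathbf b$. Some restriction on ties is necessary. The game with $f_1=-x_2$, $f_2=-x_1$ and $f_i=x_1+x_2$ for $i\ge3$ has in-degrees at most $2$, and no $f_i$ is identically zero. Yet $\pi(\mathcal G)=1/2$ for every $n$.

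The following games supply the lower bounds.

**Proposition 3.** *Let $t$ divide $n$, and let $c\in\{0,1\}$ have the parity of $t$. Split the players into blocks of size $t$. The* clique game *has $w_{ij}=-1$ for distinct players in the same block, all other weights zero, and $b_i=-c$. It is tie-free, its in-degrees equal $t-1$, and*
$$\pi_s(\mathcal G)=\left(\binom{t}{\lfloor t/2\rfloor}2^{-t}\right)^{n/t}=\Big((1+O(1/t))\sqrt{2/(\pi t)}\Big)^{n/t}.$$

*Proof.* For a block $B$, let $s=\sum_{j\in B}x_j-c$, which is even. For $i\in B$ we have $u_i=1-x_is$, which is odd. If $s=0$, all payoffs in $B$ equal $1$. If $s\ne0$, some player in $B$ has the sign of $s$ and so has a negative payoff. Counting the solutions of $s=0$ and applying Stirling's formula gives the claim. ∎

## 4 From Counting Equilibria to Predicting Actions

We measure how much of a player's action can be inferred when some of its parents are hidden.

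**Definition 4.** Let $(\mathbf Z,Y)$ be random in $\{-1,+1\}^d\times\{-1,+1\}$. Let $R\subseteq\{1,\dots,d\}$ be independent of $(\mathbf Z,Y)$ and omit each index independently with probability $\delta$. Put
$$J_\delta(Y|\mathbf Z)=\log2-H(Y\mid R,\mathbf Z_R)\ \ge 0,\qquad J(Y|\mathbf Z)=\int_0^1J_\delta(Y|\mathbf Z)\,d\delta .$$
We call $J$ the *predictability* of $Y$ from $\mathbf Z$.

**Lemma 5.** *If $\mathbf X$ is uniform on a nonempty set $S\subseteq\{-1,+1\}^n$, then*
$$\log\frac{2^n}{|S|}\ \ge\ \sum_i J(X_i|\mathbf X_{\mathcal N_i}).$$

*Proof.* Give the players independent uniform arrival times $\tau_i\in[0,1]$. For fixed distinct times, the chain rule gives
$$\log|S|=\sum_iH\big(X_i\mid X_j:\tau_j<\tau_i\big).\tag{1}$$
Conditioning only on the earlier *parents* of $i$ can only increase the $i$-th term. Given $\tau_i=1-\delta$, the set of earlier parents omits each parent independently with probability $\delta$. Averaging over the times proves the claim. ∎

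We bound predictability from below with logistic predictors. Let
$$\psi(u)=u-\log\cosh u=\log2-\log(1+e^{-2u}).$$
This function is increasing and concave, with $\psi''\ge-1$ and $\psi(u)\ge u-u^2/2$. A *score* is a real function of $(R,\mathbf Z_R)$.

**Lemma 6.** *Let $\mathcal E$ be an event of positive probability determined by $R$. Suppose that, for every $\mathbf z$, given $\mathcal E$ and $\mathbf Z=\mathbf z$, a score $\widehat m$ has mean $m(\mathbf z)$ and variance at most $\sigma^2$. Then for all $\lambda\ge0$,*
$$J_\delta(Y|\mathbf Z)\ \ge\ \mathbb P[\mathcal E]\,\Big(\mathbb E\,\psi\big(\lambda Ym(\mathbf Z)\big)-\tfrac12\lambda^2\sigma^2\Big).$$

*Proof.* Let $Q(y)=e^{\lambda y\widehat m}/(2\cosh\lambda\widehat m)$ on $\mathcal E$, and $Q(y)=1/2$ otherwise. Cross-entropy is at least entropy, so
$$J_\delta\ge\mathbb E\log(2Q(Y))=\mathbb P[\mathcal E]\;\mathbb E[\psi(\lambda Y\widehat m)\mid\mathcal E].$$
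Since $\psi''\ge-1$, every bounded random variable $U$ satisfies $\mathbb E\psi(U)\ge\psi(\mathbb EU)-\frac12\operatorname{Var}U$. Apply this conditionally on $\mathcal E$ and $(\mathbf Z,Y)$. ∎

## 5 Bounding the Number of Equilibria with a Margin

### 5.1 On Weights of Bounded Norm

The first application concerns the joint actions on which every player has zero hinge loss. It needs no sparsity.

**Theorem 7.** *In any LIG, let $t_i=1+\sum_jw_{ij}^2$. The proportion of joint actions with $u_i(\mathbf x)\ge1$ for all $i$ is at most $\prod_i(e/t_i)^{1/(2t_i)}$.*

*Proof.* Assume that such joint actions exist, and let $\mathbf X$ be uniform on them. For $\delta<1$, the score $(1-\delta)^{-1}\sum_{j\in R}w_{ij}X_j-b_i$ has conditional mean $f_i(\mathbf X)$ and variance $\sigma^2=(t_i-1)\delta/(1-\delta)$. Also $\psi(\lambda u_i(\mathbf X))\ge\lambda-\lambda^2/2$. Lemma 6, with the sure event and $\lambda=1/(1+\sigma^2)$, gives
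$$J_\delta(X_i|\mathbf X_{\mathcal N_i})\ge\frac1{2(1+\sigma^2)}\ge\frac{1-\delta}{2(1+\delta t_i)}\ge\frac12\Big(\frac1{1+\delta t_i}-\frac1{t_i}\Big).$$
The integral is at least $(\log t_i-1)/(2t_i)$. Now apply Lemma 5. ∎

By Proposition 3, the constant $e$ cannot be replaced by anything smaller than $2/\pi$.

### 5.2 On Unit Weights

The synthetic games of Honorio and Ortiz (2015) have weights in $\{-1,0,+1\}$ and zero thresholds. For this family, a better predictor gives an exact bound.

**Theorem 8.** *Let $\mathbf W$ have entries in $\{-1,0,+1\}$, let $\mathbf b=\mathbf 0$, and let all $d_i\ge1$. With $r_i=\lceil d_i/2\rceil$,*
$$|\mathcal{SE}(\mathcal G)|\le\prod_i\binom{2r_i}{r_i}^{1/(2r_i)}.$$
*If all $d_i$ are odd, equality holds if and only if $\mathcal G$ is a disjoint union of clique games, up to exchanging the names of some players' two actions.*

*Proof.* If $d_i$ is even, then $u_i>0$ implies $u_i\ge2$, so deleting one parent of $i$ preserves all strict PSNE. We may therefore assume that $d_i=2r_i-1$ for all $i$. We may also assume that $\mathcal{SE}(\mathcal G)\neq\emptyset$. Let $\mathbf X$ be uniform on this set, and order the players uniformly at random.

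Fix $i$ and write $r=r_i$. Call $w_{ij}x_j$ the *vote* of parent $j$. Let $v_y$ be the number of parents that precede $i$ and vote $y$. Predict $x_i$ with the distribution
$$Q_i(y)\ \propto\ \max(0,\,r-v_{-y}).$$
This is well defined, since $v_{+1}+v_{-1}<2r$.

Fix a strict PSNE $\mathbf x$. Choose a set $A$ of $r$ parents that vote $x_i$, and let $B$ consist of the other $r-1$ parents. Suppose that $\alpha$ members of $A$ and $\beta$ members of $B$ precede $i$. Then $v_{x_i}\ge\alpha$ and $v_{-x_i}\le\beta$, so
$$Q_i(x_i)\ge\frac{r-\beta}{2r-\alpha-\beta}.\tag{2}$$
Over the random order, the numerator is uniform on $\{1,\dots,r\}$ and the denominator is uniform on $\{1,\dots,2r\}$. Hence
$$\mathbb E[-\log Q_i(x_i)]\le\frac{\log(2r)!}{2r}-\frac{\log r!}{r}=\frac1{2r}\log\binom{2r}{r}.$$
Bounding each entropy in Eq. (1) by the cross-entropy of $Q_i$ proves the inequality. Disjoint unions of clique games of even size attain it.

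Conversely, suppose that all $d_i$ are odd and equality holds. Then, for every order, Eq. (2) is always an equality, and $Q_i$ is the true conditional law of $X_i$ given all earlier players. Consider orders that begin with $j,i$.

If some $j\in B$ voted $x_i$, then Eq. (2) would be strict for such an order. So exactly $r$ parents vote $x_i$, that is, $\sum_jw_{ij}X_j=X_i$. The same orders give $\mathbb E[X_i|X_j]=w_{ij}X_j/d_i$ for every $j\ne i$, and thus $\mathbb E[X_iX_j]=w_{ij}/d_i$. It follows that $\mathbf W$ is symmetric and that adjacent players have equal degrees. Therefore
$$1=\mathbb E\Big(\sum_jw_{ij}X_j\Big)^2=d_i+\frac1{d_i}\sum_{j,k\in\mathcal N_i,\ j\ne k}w_{ij}w_{ik}w_{jk}.$$
All $d_i(d_i-1)$ terms of the last sum must equal $-1$. So $\mathcal N_i\cup\{i\}$ is a clique, and by equality of degrees it is a connected component. After renaming actions so that $w_{ij}=-1$ for all $j\in\mathcal N_i$, all weights in this component equal $-1$. ∎

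## 6 Predicting a Threshold Function without a Margin

For general weights, equilibrium payoffs can be arbitrarily small compared with the weights, and Theorem 7 gives nothing. We replace the margin by an assumption on the distribution.

**Definition 9.** For $a>0$, a random vector $\mathbf Z\in\{-1,+1\}^d$ is *$a$-spread* if $\mathbb P[\mathbf Z=\mathbf z]\le2^{-d}/a$ for all $\mathbf z$.

This forces $a\le1$, and it remains true when $a$ is decreased.

Throughout this section, $\mathbf Z$ is $a$-spread and $Y(\mathbf w^{\rm T}\mathbf Z-b)>0$ almost surely. A small perturbation of $\mathbf w$ preserves these finitely many strict inequalities, so we assume that the $2^d$ numbers $\mathbf w^{\rm T}\mathbf z$ are distinct. Let $\operatorname{rk}(\mathbf z)\in\{1,\dots,2^d\}$ be the position of $\mathbf w^{\rm T}\mathbf z$ in increasing order. Let $k_0$ be the number of $\mathbf z$ with $\mathbf w^{\rm T}\mathbf z\le b$. Define the *normalized rank* and its threshold by
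$$\phi(\mathbf z)=\frac{2\operatorname{rk}(\mathbf z)-1}{2^d}-1,\qquad\phi_0=\frac{2k_0}{2^d}-1 .$$

### 6.1 The Rank Has a Margin on Average

**Lemma 10.** *For all $\lambda\ge0$,*
$$\mathbb E\,\psi\big(\lambda Y(\phi(\mathbf Z)-\phi_0)\big)\ \ge\ \frac{\lambda a}2-\frac{\lambda^2a^2}6 .$$

*Proof.* We have $Y=+1$ exactly when $\operatorname{rk}(\mathbf Z)>k_0$. So $M=Y(\phi(\mathbf Z)-\phi_0)$ is a positive odd multiple of $2^{-d}$. Each of its values comes from at most two vectors $\mathbf z$, and so has probability at most $2^{1-d}/a$.

Let $U$ be independent and uniform on $[-2^{-d},2^{-d}]$. Then $M+U$ is nonnegative and has density at most $1/a$. It therefore stochastically dominates the uniform distribution on $[0,a]$. Since $\psi$ is concave and increasing,
$$\mathbb E\psi(\lambda M)\ge\mathbb E\psi(\lambda(M+U))\ge\frac1a\int_0^a\psi(\lambda u)\,du .$$
The claim follows from $\psi(u)\ge u-u^2/2$. ∎

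### 6.2 The Rank Can Be Estimated from Partial Inputs

Comparing two weighted sums requires only the coordinates in which the inputs differ. For $\mathbf s\in\{-1,+1\}^d$, let
$$g_{\mathbf z}(\mathbf s)=\operatorname{sign}\Big(\sum_{j:\,s_j=+1}w_jz_j\Big),\qquad\operatorname{sign}(0)=0 .$$
If $\mathbf z'$ is obtained from $\mathbf z$ by flipping the coordinates with $s_j=+1$, then $g_{\mathbf z}(\mathbf s)=\operatorname{sign}(\mathbf w^{\rm T}\mathbf z-\mathbf w^{\rm T}\mathbf z')$. Summing over all $\mathbf z'$ gives
$$\phi(\mathbf z)=2^{-d}\sum_{\mathbf s}g_{\mathbf z}(\mathbf s).\tag{3}$$

We also need the mean central limit theorem of Goldstein (2010). For independent centered variables $\zeta_j$ with total variance $1$, it bounds the Wasserstein distance between $\sum_j\zeta_j$ and a standard normal variable by $\sum_j\mathbb E|\zeta_j|^3$. In particular, for uniform $\mathbf s$ and real $c_j$,
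$$\mathbb E\Big|\sum_jc_js_j\Big|\le\sqrt{2/\pi}\,\|\mathbf c\|_2+\|\mathbf c\|_\infty .\tag{4}$$

**Lemma 11.** *Let $0<\delta\le1/2$. For each of the following cases, there are an event $\mathcal E$ and a score as in Lemma 6, with $m(\mathbf z)=\phi(\mathbf z)-\phi_0$:*

*i. $\mathbb P[\mathcal E]=1$ and $\sigma^2=2\delta$;*

*ii. $\mathbb P[\mathcal E]\ge1-2\delta^{1/3}$ and $\sigma^2=\frac{2\delta}{\pi}(1+16\delta^{1/3})$.*

*Proof.* Order the coordinates so that $|w_1|\ge\dots\ge|w_d|$. For an integer $h\ge0$, let $\mathcal E$ be the event that $R$ contains every index $j\le\min(h,d)$. Its probability is positive and at least $1-h\delta$.

Put $\rho=\delta/(1-\delta)$, so that $\rho\le2\delta\le1$. On $\mathcal E$, define
$$\xi_j=\begin{cases}0&j\le h,\\ \rho&j>h,\ j\in R,\\ -1&j>h,\ j\notin R.\end{cases}$$
Let $\widehat\phi$ be the expectation of $g_{\mathbf z}(\mathbf s)$ when the signs $s_j$ are independent with means $\xi_j$. Every omitted coordinate has $s_j=-1$, so $\widehat\phi$ depends only on $(R,\mathbf z_R)$. Our score is $\widehat\phi-\phi_0$ on $\mathcal E$, and zero otherwise.

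Write the Fourier expansion $g_{\mathbf z}(\mathbf s)=\sum_Tc_T\prod_{j\in T}s_j$. Then $\sum_Tc_T^2\le1$, and $c_\emptyset=\phi(\mathbf z)$ by Eq. (3). Moreover $\widehat\phi=\sum_Tc_T\prod_{j\in T}\xi_j$. Given $\mathcal E$, the $\xi_j$ with $j>h$ are independent, with mean $0$ and variance $\rho$. Hence $\widehat\phi$ has conditional mean $\phi(\mathbf z)$ and conditional variance
$$\sum_{\emptyset\ne T\subseteq\{h+1,\dots,d\}}\rho^{|T|}c_T^2\ \le\ \min(\rho,\ \rho v^2+\rho^2),\qquad\text{where } v^2=\sum_{j>h}c_{\{j\}}^2 .$$
Taking $h=0$ proves Claim i.

For Claim ii, we first show that $|c_{\{j\}}|$ is non-increasing in $j$. Changing the signs of some variables turns $g_{\mathbf z}$ into
$$g(\mathbf s)=\operatorname{sign}\Big(\mathbf w^{\rm T}\mathbf z+\sum_j|w_j|s_j\Big).$$
This function is monotone, so $\mathbb E[g(\mathbf s)s_j]=|c_{\{j\}}|$ for uniform $\mathbf s$. For $j<k$, changing $(s_j,s_k)$ from $(-1,+1)$ to $(+1,-1)$ cannot decrease $g$. Thus $\mathbb E[g(\mathbf s)(s_j-s_k)]\ge0$, as required.

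It follows that $|c_{\{j\}}|\le j^{-1/2}$. For $h\ge1$, Eq. (4) now gives
$$v^2=\mathbb E\Big[g_{\mathbf z}(\mathbf s)\sum_{j>h}c_{\{j\}}s_j\Big]\le\sqrt{2/\pi}\,v+h^{-1/2}\le\frac1\pi+\frac{v^2}2+h^{-1/2}.$$
Therefore
$$v^2\le2/\pi+2h^{-1/2}.\tag{5}$$
Take $h=\lceil\delta^{-2/3}\rceil$, so that $h\delta\le2\delta^{1/3}$ and $h^{-1/2}\le\delta^{1/3}$. Using $\rho\le\delta+2\delta^2\le2\delta$, the variance is at most
$$\frac{2\delta}\pi+\frac{4\delta^2}\pi+4\delta^{4/3}+4\delta^2\ \le\ \frac{2\delta}\pi+10\,\delta^{4/3}\ \le\ \frac{2\delta}\pi\big(1+16\delta^{1/3}\big).$$
∎

### 6.3 A Dimension-Free Bound on Predictability

**Theorem 12.** *Let $\mathbf Z$ be $a$-spread, and suppose that $Y(\mathbf w^{\rm T}\mathbf Z-b)>0$ almost surely. Then, whatever $d$, $\mathbf w$ and $b$ are,*

*i. $J(Y|\mathbf Z)\ge\dfrac{a^2}{16}\log\Big(1+\dfrac3{a^2}\Big)$;*

*ii. $J(Y|\mathbf Z)\ge\dfrac{\pi a^2}8\Big(\log\dfrac1a-28\Big)$.*

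*Proof.* Combine Lemmas 6, 10 and 11 with $\lambda=a/(2\sigma^2+2a^2/3)$. For $0<\delta\le1/2$, this gives
$$J_\delta\ge\mathbb P[\mathcal E]\,\frac{a^2}{8(\sigma^2+a^2/3)}.$$
In the first case of Lemma 11, integrating over $(0,1/2]$ proves Claim i.

In the second case, we use $(1-u)/(1+u')\ge1-u-u'$ for $u,u'\ge0$ to obtain
$$J_\delta\ge\frac{\pi a^2}{16\,\delta}\Big(1-18\delta^{1/3}-\frac{a^2}\delta\Big).$$
Claim ii is trivial if $a^2>1/2$. Otherwise, integrating over $[a^2,1/2]$ gives
$$J\ge\frac{\pi a^2}{16}\Big(2\log\frac1a-\log2-54-1\Big),$$
which implies Claim ii. ∎

The constant $\pi/8$ is optimal. Let $\mathbf X$ be a uniform equilibrium of a single clique of size $t$. Then $\mathbf X_{\mathcal N_i}$ is $a$-spread with $a^2\sim8/(\pi t)$. By Lemma 5 and symmetry, each player has predictability at most $(1+o(1))\log t/(2t)$.

## 7 On the True Proportion of Equilibria of Sparse Games

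The equilibria of a game need not be spread, so Theorem 12 does not apply to every game. It is enough to apply it to a smallest counterexample.

### 7.1 Smallest Counterexamples Have Spread Equilibria

By convention, the game with no players has $\pi_s=1$.

**Lemma 13.** *Consider a class of 2-action graphical games that is closed under fixing players' actions. Let $\Phi$ be a real function on the class that vanishes on the game with no players. Suppose that $\mathcal G$ has the fewest players among the games in the class with $\pi_s(\mathcal G)>e^{-\Phi(\mathcal G)}$, and let $\mathbf X$ be uniform on $\mathcal{SE}(\mathcal G)$. Then:*

*i. $\sum_iJ(X_i|\mathbf X_{\mathcal N_i})<\Phi(\mathcal G)$.*

*ii. If $\Gamma\ge\Phi(\mathcal G)-\Phi(\mathcal G')$ for every game $\mathcal G'$ obtained by fixing the actions of $\mathcal N_i\cup\{i\}$, then $\mathbf X_{\mathcal N_i}$ is $2e^{-\Gamma}$-spread. In particular, $\Gamma>0$.*

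*Proof.* Claim i follows from Lemma 5. For Claim ii, note that $\mathbf x_{\mathcal N_i}$ determines $x_i$ at a strict PSNE. So the strict PSNE with $\mathbf x_{\mathcal N_i}=\mathbf z$ restrict to distinct strict PSNE of a single smaller game $\mathcal G'$. By minimality, there are at most $2^{n-d_i-1}e^{-\Phi(\mathcal G')}$ of them. Dividing by $|\mathcal{SE}(\mathcal G)|>2^ne^{-\Phi(\mathcal G)}$ gives $\mathbb P[\mathbf X_{\mathcal N_i}=\mathbf z]\le2^{-d_i}e^\Gamma/2$. ∎

### 7.2 The Main Bound

The first claim below is explicit for all degrees. The second is asymptotically sharp and needs only the *average* degree.

**Theorem 14.** *There is an absolute constant $t_0$ such that the following hold for every $n$, every real $t\ge1$ and every LIG $\mathcal G$ with $n$ players.*

*i. If every in-degree is at most $t-1$, then $\pi_s(\mathcal G)\le\big(\sqrt{3/t}\,\big)^{n/t}$.*

*ii. If $t\ge t_0$ and $\|\mathbf W\|_0\le(t-1)n$, then*
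$$\pi_s(\mathcal G)\le\left(e^{60/\log t}\sqrt{\frac2{\pi t}}\right)^{n/t}.$$

*Proof.* In both parts, write $J_i=J(X_i|\mathbf X_{\mathcal N_i})$ for the smallest counterexample under consideration.

*Claim i.* We may assume $t>3$. Let $C=\frac12\log(t/3)$ and $\Phi(\mathcal G)=Cn/t$, on the class of LIGs with in-degrees at most $t-1$. In a smallest counterexample, Lemma 13(ii) applies with $\Gamma=C$. So each $\mathbf X_{\mathcal N_i}$ is $a$-spread with $a^2=12/t$. By Theorem 12(i),
$$J_i\ge\frac3{4t}\log\Big(1+\frac t4\Big)\ge\frac Ct ,$$
where we used $(1+t/4)^3\ge3t^2/16\ge(t/3)^2$. This contradicts Lemma 13(i).

*Claim ii.* Let
$$\varepsilon=\frac{60}{\log t},\qquad C=\frac12\log\frac{\pi t}2-\varepsilon,\qquad\Psi(\Gamma)=\frac\pi2e^{-2\Gamma}(\Gamma-29).$$
Choose $t_0$ so that, for all $t\ge t_0$,
$$C-29\ge\tfrac14\log t\ge1\qquad\text{and}\qquad(1+2C)\,\Psi(C)\le\Psi(30).\tag{6}$$
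The first condition gives
$$t\,\Psi(C)=e^{2\varepsilon}(C-29)\ge(C-29)+2\varepsilon(C-29)\ge C+1.\tag{7}$$

In any LIG, let $o_j$ be one plus the number of players that have $j$ as a parent. Define
$$\Phi(\mathcal G)=\frac C{t^2}\sum_j(2t-o_j).$$
We prove that $\pi_s(\mathcal G)\le e^{-\Phi(\mathcal G)}$ for *all* LIGs. This suffices, because $\|\mathbf W\|_0\le(t-1)n$ implies $\sum_jo_j\le tn$, and hence $\Phi(\mathcal G)\ge Cn/t$.

Let $\mathcal G$ be a smallest counterexample. Define $\eta$ by $\frac1n\sum_jo_j=(1-\eta)t$, so that $\Phi(\mathcal G)=(1+\eta)Cn/t$. Fixing the actions of some players cannot increase $o_j$ for a remaining player. So Lemma 13(ii) applies to player $i$ with any $\Gamma\ge\Gamma_i$, where
$$\Gamma_i=\frac C{t^2}\sum_{j\in\mathcal N_i\cup\{i\}}(2t-o_j).$$
In particular $\Gamma_i>0$. Theorem 12(ii), with $a=2e^{-\Gamma}$, gives
$$J_i\ge\Psi(\Gamma)\qquad\text{for all }\Gamma\ge\Gamma_i.\tag{8}$$
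Each player $j$ appears in exactly $o_j$ of the sums defining the $\Gamma_i$. By concavity of $o\mapsto o(2t-o)$,
$$\frac1n\sum_i\Gamma_i=\frac C{t^2n}\sum_jo_j(2t-o_j)\le C(1-\eta^2).\tag{9}$$

The function $\Psi$ is convex on $[30,\infty)$, and this interval contains $C$. The tangent at $C$ is
$$\ell(\Gamma)=\Psi(C)\big(1+\theta(C-\Gamma)\big),\qquad\theta=2-\frac1{C-29}\in[1,2].$$
If $\Gamma_i\ge30$, then Eq. (8) gives $J_i\ge\Psi(\Gamma_i)\ge\ell(\Gamma_i)$. If $0<\Gamma_i<30$, then Eqs. (8) and (6) give $J_i\ge\Psi(30)\ge\ell(0)\ge\ell(\Gamma_i)$.

Thus $J_i\ge\ell(\Gamma_i)$ for every $i$. Averaging and using Eqs. (9) and (7),
$$\frac1n\sum_iJ_i\ \ge\ \Psi(C)(1+C\eta^2)\ \ge\ \frac{C+1+C^2\eta^2}t\ \ge\ \frac{C(1+\eta)}t=\frac{\Phi(\mathcal G)}n .$$
This contradicts Lemma 13(i). ∎

Proposition 3 and Theorem 14(ii) together answer the question of Section 1.

**Corollary 15.** *For an integer $t\ge2$, let $\kappa(t)$ be the least number such that $\pi_s(\mathcal G)\le\kappa(t)^n$ for all $n$ and all $n$-player LIGs with $\|\mathbf W\|_0\le(t-1)n$. Then*
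$$\kappa(t)^t=\Big(1+O\Big(\frac1{\log t}\Big)\Big)\sqrt{\frac2{\pi t}} .$$

Clique games are symmetric, so the same formula holds when $\mathbf W$ is required to be symmetric. Strict PSNE are then the strict local maxima of $\frac12\mathbf x^{\rm T}\mathbf W\mathbf x-\mathbf b^{\rm T}\mathbf x$. Corollary 15 thus also gives the largest growth rate of the number of metastable states of an Ising model with average degree $t-1$. To our knowledge, this special case is new as well.

### 7.3 A Consequence for Maximum Likelihood

The generative model of Honorio and Ortiz (2015) spreads mass $q$ uniformly over the equilibria, and mass $1-q$ uniformly over the other joint actions. Let $\widehat{\mathcal L}(\mathcal G,q)$ be its average log-likelihood on a data set.

**Corollary 16.** *Let $t\ge t_0$. For every data set, and every tie-free LIG with at least one PSNE and $\|\mathbf W\|_0\le(t-1)n$,*
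$$\widehat{\mathcal L}(\mathcal G,\tfrac12)\ \ge\ \widehat\pi(\mathcal G)\,\frac nt\Big(\frac12\log\frac{\pi t}2-\frac{60}{\log t}\Big)-(n+1)\log2 .$$

*Proof.* For $q=1/2$, each equilibrium has probability $2^{-n-1}/\pi_s(\mathcal G)$. Every other joint action has probability at least $2^{-n-1}$. Apply Theorem 14(ii). ∎

Among tie-free games of a given sparsity, maximizing $\widehat\pi$ therefore maximizes a lower bound on the likelihood. This bound remains valid for games selected from the data.

## 8 Beyond Linear Influence Games

### 8.1 On Polymatrix Games

In a polymatrix game, the payoff of player $i$ is a function of $x_i$ plus a sum of functions of $(x_i,x_j)$ over the parents $j$.

**Corollary 17.** *The bounds of Theorem 14, under the same conditions on the maximum or average in-degree, hold for the proportion of strict PSNE in any polymatrix game whose players have $k_i\ge2$ actions.*

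*Proof.* Restrict each player independently to a uniformly random pair of actions, labeled $\pm1$. Each player's payoff difference is then affine in its parents' actions. So the restricted game has the best responses of an LIG on a subgraph. Each strict PSNE of the original game survives with probability $\prod_i(2/k_i)$, and remains strict if it does. The original proportion is therefore at most the expectation of $\pi_s$ for the restricted game. ∎

For a fixed number $k$ of actions, the leading term $n\log t/(2t)$ of the exponent is again optimal. Use actions $\{1,\dots,k\}$ and blocks $B$ of size $t$. Give player $i\in B$ the payoff $-(\sum_{j\in B}x_j-s)^2$, omitting the terms that do not involve $x_i$. Every joint action whose block sums all equal $s$ is a strict PSNE. By Chebyshev's inequality, some $s$ has probability $\Omega(1/(k\sqrt t))$ in each block.

### 8.2 On General Graphical Games

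The leading term does not require linearity. The *average sensitivity* of a Boolean function is the expected number of coordinates of a uniform input whose flip changes the value.

**Theorem 18.** *Consider a 2-action graphical game with in-degrees at most $t-1$, and let $\Lambda\ge1$. Suppose that each player has a best-response function $F_i$ such that $F_i$, and every function obtained from it by fixing inputs, has average sensitivity at most $\Lambda$. Then $\pi_s(\mathcal G)\le e^{-Cn/t}$, where $C>0$ solves $Ce^C=t/(8\Lambda)$.*

*Proof.* The class is closed under fixing actions. Apply Lemma 13 with $\Phi=Cn/t$. In a smallest counterexample, each $\mathbf X_{\mathcal N_i}$ is $2e^{-C}$-spread.

Guess $X_i$ by replacing the omitted parents with fresh uniform signs and applying $F_i$. For a uniform input, replacing one coordinate at a time shows that the error probability is at most $\delta\Lambda/2$. For the spread input, it is therefore at most $\delta\Lambda e^C/4$.

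If $\delta\le e^{-C}/\Lambda$, this error is at most $1/4$, and Fano's inequality gives
$$J_\delta\ge\log2-\tfrac14\log4-\tfrac34\log\tfrac43>\tfrac18 .$$
So every player has predictability at least $e^{-C}/(8\Lambda)=C/t$. This contradicts Lemma 13(i). ∎

Suppose that each best response is increasing or decreasing in each parent's action. Its average sensitivity is then the $\ell_1$-norm of its degree-one Fourier coefficients, which is at most $\sqrt t$. The same holds after fixing inputs. Theorem 18 gives $C=\frac12\log t-\log\log t-O(1)$. Clique games are thus extremal to leading order among all such games.

## 9 Concluding Remarks

For strict equilibria, sparsity can replace the randomness assumption in the analysis of Honorio and Ortiz (2015). The base of the exponential is then $\kappa(t)=1-(1+o(1))\log t/(2t)$, in place of their $3/4$ for random games. Some loss is unavoidable already at in-degree $3$, since $\kappa(4)\ge(6/16)^{1/4}>3/4$.

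### 9.1 Extensions and Future Work

We have proved that clique games are exactly extremal for unit weights and zero thresholds, at odd in-degrees. For arbitrary weights, we have proved it only up to a factor $1+O(1/\log t)$ per block, and we have not optimized the constants $60$ and $t_0$. It remains open whether in-degrees at most $t-1$ always imply
$$|\mathcal{SE}(\mathcal G)|\le\binom t{\lfloor t/2\rfloor}^{n/t}.$$
It also remains to find the sharp constants in Section 8, and a sharp analogue of Theorem 7 for the $\ell_1$-norm.

## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

J. Aracena. Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology*, 70(5):1398–1409, 2008.

J. Aracena, A. Richard, and L. Salinas. Maximum number of fixed points in AND–OR–NOT networks. *Journal of Computer and System Sciences*, 80(7):1175–1190, 2014.

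M. Gadouleau, A. Richard, and S. Riis. Fixed points of Boolean networks, guessing graphs, and coding theory. *SIAM Journal on Discrete Mathematics*, 29(4), 2015. arXiv:1409.6144.

A. Ghoshal and J. Honorio. Learning graphical games from behavioral data: Sufficient and necessary conditions. In *Artificial Intelligence and Statistics*, 2017. arXiv:1703.01218.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4):1672–1689, 2010.

J. A. Hartigan. Using subsample values as typical values. *Journal of the American Statistical Association*, 64:1303–1317, 1969.

J. Honorio and L. Ortiz. Learning the structure and parameters of large-population graphical games from behavioral data. *Journal of Machine Learning Research*, 16:1157–1210, 2015. arXiv:1206.3713.

M. Irfan and L. Ortiz. On influence, stable behavior, and the most influential individuals in networks: A game-theoretic approach. *Artificial Intelligence*, 215:79–119, 2014.

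M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In *Uncertainty in Artificial Intelligence*, pages 253–260, 2001.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.

J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 77(1):161–164, 1997.

S. Riis. Information flows, graphs and their guessing numbers. *Electronic Journal of Combinatorics*, 14:R44, 2007.

H. Spink. Local maxima of quadratic Boolean functions. *Combinatorics, Probability and Computing*, 25(4), 2016. arXiv:1310.1570.
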